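\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\B{\mathbb{B}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{On weak sharp minima at infinity in noncoercive vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nghi, Kien and Tuyen showed that a nonconvex vector optimization problem has a
weak sharp minimum at infinity if the asymptotic function of every objective is
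positive in all nonzero asymptotic directions of the constraint set. We extend
this property to noncoercive problems, whose Pareto sets may be unbounded.
First, we prove a linear error bound at infinity under a strictly weaker
asymptotic condition. Next, for arbitrary lower semicontinuous data with $m$
objectives, we show that almost every solvable linear perturbation satisfies
such a bound for the scalarization gap. At relative distance $\eps$ from the
Pareto set, the modulus is at least of order $\eps^{m-1+\eta}$ for every
$\eta>0$. A weighted global error bound of order $m+1+\eta$ holds as well. The
exponents $m-1$ and $m+1$ are optimal. For convex problems we also obtain
H\"older stability of the solution map at almost every parameter.
\end{abstract}

\noindent{\bf Mathematics Subject Classification} 90C29 $\cdot$ 90C31 $\cdot$
90C26 $\cdot$ 52A20

\section{Introduction}

A vector optimization problem asks for the simultaneous minimization of several
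criteria. When the constraint set is unbounded, two questions come first: do
solutions exist, and must a point with nearly optimal values lie near a
solution? We study these questions for the problem
\begin{equation}\label{VP}
\mathrm{Min}_{\R^m_+}\{f(x)=(f_1(x),\ldots,f_m(x))\;:\;x\in X\}.\tag{VP}
\end{equation}
Here $X\subset\R^n$ is closed and unbounded, and each $f_i\colon\R^n\to\R$,
$i\in I:=\{1,\ldots,m\}$, is lower semicontinuous (lsc).
\medskip

Extending a scalar theorem of Lara et al.\ \cite{LTN}, Nghi, Kien and Tuyen
\cite[Theorem 3.1]{NKT} answered both questions under the condition
\begin{equation}\label{union}
X^\infty\cap\bigcup_{i\in I}\mathcal K(f_i)=\{0\},\qquad
\mathcal K(f_i):=\{d\in\R^n: f_i^\infty(d)\le0\}.
\end{equation}
They proved that all convex combinations of the objectives are coercive on $X$,
that the set $\Sol^w$ of weak Pareto solutions is nonempty and compact, and that
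\eqref{VP} has a \emph{weak sharp minimum at infinity}: for some $c,R>0$,
\begin{equation}\label{wsm}
\dist(f(x),f(\Sol^w))\ge c\,\dist(x,\Sol^w)\quad\forall x\in X,\ \|x\|\ge R.
\end{equation}

Existence alone is known under much weaker assumptions \cite{Borwein,FLV}.
Global estimates of type \eqref{wsm}, on the other hand, have been obtained for
data with special structure. Deng and Yang \cite{DY} and Zheng and Yang \cite{ZY}
treated linear and piecewise linear problems. Liu et al.\ \cite{LNY} and Han
\cite{Han} characterized error bounds for linear objectives on convex sets.
H\"older-type estimates for polynomial problems that are regular or nondegenerate
at infinity are due to Pham et al.\ \cite{PTY} and, recently, Jiao et al.\
\cite{JLP}. For a single objective, quadratic growth under almost every linear
perturbation follows from Alexandrov's theorem; see \cite[Proposition 8]{BDL}.
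\medskip

Condition \eqref{union} forces all objectives to grow, so it excludes any
trade-off that persists at infinity. If such trade-offs are allowed, the Pareto
set is unbounded and \eqref{wsm} can fail at distant points that are relatively
close to this set (Example \ref{ex1}). We therefore ask for the estimate at
points whose \emph{relative} distance to the Pareto set is at least $\eps$, and
we ask how $c$ depends on $\eps$. Our contributions are the following.
\medskip

$\bullet$ Under a condition strictly weaker than \eqref{union}, we prove
\eqref{wsm} at all distant points whose distance to the Pareto set is at least
$\eps\|x\|$ (Theorem \ref{thm:fixed}). For a bounded Pareto set this is
\eqref{wsm} itself. For bounded solution sets we also find the exact hypothesis
and the exact modulus of the estimate for the achievement function
(Theorem \ref{thm:bounded}).
\medskip

$\bullet$ Our main result, Theorem \ref{thm:main}, needs no coercivity,
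convexity, smoothness or semialgebraicity. For almost every linear perturbation
that has a weak Pareto solution, it gives a weak sharp minimum at infinity with
modulus $c\,\eps^{m-1+\eta}$, and a global error bound of order $m+1+\eta$. The
residual is the scalarization gap, and distances are taken relative to the size
of $(x,f(x))$. Example \ref{ex2} shows why both choices are needed.
\medskip

$\bullet$ For convex problems the residual may be replaced by the left side of
\eqref{wsm}. We deduce H\"older stability of the solution map at almost every
parameter, and we prove that both exponents in Theorem \ref{thm:main} are
optimal.
\medskip

The geometric idea behind Theorem \ref{thm:main} comes from Ewald, Larman and
Rogers \cite{ELR}. They used Macbeath regions to show that the segments in the
boundary of a convex body have few directions; see also \cite{Zal} and
\cite[Section 2.3]{Schneider} for the consequences for shadow boundaries. We
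apply a quantitative form of their argument to the epigraph of $f$ and to its
asymptotic cone, where we gain one power of $\eps$.
\medskip

Section \ref{s2} fixes the notation. Section \ref{s3} deals with a fixed problem
and Section \ref{s4} with almost every perturbation. Section \ref{s5} treats
convex problems, and Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}

Norms of vectors are Euclidean. We write $\B_R$ for the open ball of radius $R$
about the origin and $|S|$ for the Lebesgue measure of a set $S$. The relations
$\le$ and $<$ between vectors are meant in every component. Let
$e:=(1,\ldots,1)\in\R^m$ and
$\Lambda:=\{\lambda\in\R^m_+:\langle\lambda,e\rangle=1\}$.

As in \cite{AT}, the \emph{asymptotic cone} $S^\infty$ of a set $S$ is the closed
cone of all limits of sequences $x_k/t_k$ with $x_k\in S$ and $t_k\to+\infty$.
The \emph{asymptotic function} of $\varphi$ is
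\[
\varphi^\infty(d):=\inf\Big\{\liminf_{k\to\infty}\frac{\varphi(t_kd_k)}{t_k}
\;:\;t_k\to+\infty,\ d_k\to d\Big\}.
\]

For a matrix $u\in\R^{m\times n}$ with rows $u_i$, put $\|u\|:=\max_i\|u_i\|$ and
$f^u(x):=f(x)-ux$. A point $\bar x\in X$ belongs to
\begin{enumerate}[\rm(i)]
\item the \emph{weak Pareto set} $\Sol^w(u)$ if no $x\in X$ has
$f^u(x)<f^u(\bar x)$;
\item the \emph{Pareto set} $\Sol(u)$ if no $x\in X$ has $f^u(x)\le f^u(\bar x)$
and $f^u(x)\ne f^u(\bar x)$;
\item the set $\Sol^s(u)\subset\Sol^w(u)$ of \emph{supported solutions} if it
minimizes $\langle\lambda,f^u(\cdot)\rangle$ on $X$ for some $\lambda\in\Lambda$.
\end{enumerate}
We put $\mathcal D:=\{u:\Sol^w(u)\neq\emptyset\}$ and
$\Delta_u(x):=\dist(x,\Sol(u))$. Note that $\Delta_u(x)\ge\dist(x,\Sol^w(u))$.

The problem is called \emph{convex} if $X$ is convex and each $f_i$ is convex on
$X$. In that case $f^u(X)+\R^m_+$ is convex, and separation gives
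$\Sol^s(u)=\Sol^w(u)$.

The epigraph and the level sets
\[
E:=\{(x,y)\in X\times\R^m: f(x)\le y\},\qquad
L_u(a):=\{x\in X: f^u(x)\le a\}
\]
are closed, and $x\in L_u(a)$ if and only if $(x,a+ux)\in E$.

\begin{definition}[cf.\ \cite{Han,LNY,PTY}]
The \emph{achievement function} $\psi_u$ and the \emph{scalarization gap}
$\theta_u$ are defined on $X$ by
\[
\psi_u(x):=\sup_{z\in X}\min_{i\in I}\big(f_i^u(x)-f_i^u(z)\big),\qquad
\theta_u(x):=\Theta_u(f^u(x)),
\]
where $\Theta_u(a):=\inf_{\lambda\in\Lambda}\sup_{z\in X}
\langle\lambda,a-f^u(z)\rangle$ for $a\in\R^m$.
\end{definition}

The next two lemmas are standard; short proofs are included.

\begin{lemma}\label{lem:merit}
For $x\in X$ one has $0\le\psi_u(x)\le\theta_u(x)$ and
\[
\psi_u(x)\le\dist\big(f^u(x),f^u(\Sol^w(u))\big),\qquad
\theta_u(x)\le\dist\big(f^u(x),f^u(\Sol^s(u))\big).
\]
If the problem is convex, then $\psi_u=\theta_u$.
\end{lemma}
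\begin{proof}
The first two inequalities are immediate. If $\bar x\in\Sol^w(u)$ and $z\in X$,
then $f_i^u(z)\ge f_i^u(\bar x)$ for some $i$. Hence
$\psi_u(x)\le\|f^u(x)-f^u(\bar x)\|$. If $\bar x$ minimizes
$\langle\lambda,f^u(\cdot)\rangle$, then
$\theta_u(x)\le\langle\lambda,f^u(x)-f^u(\bar x)\rangle\le\|f^u(x)-f^u(\bar x)\|$.

Let the problem be convex and $\psi_u(x)<\infty$. The convex sets
$f^u(X)+\R^m_+$ and $\{y:y<f^u(x)-\psi_u(x)e\}$ are disjoint. Separating them
gives $\lambda\in\Lambda$ with
$\langle\lambda,f^u(x)-f^u(z)\rangle\le\psi_u(x)$ for all $z\in X$.
\end{proof}

We measure growth at infinity by the extended real numbers
\[
\alpha(u):=\liminf_{x\in X,\ \|x\|\to\infty}\frac{\min_if_i^u(x)}{\|x\|},\qquad
\beta(u):=\liminf_{x\in X,\ \|x\|\to\infty}\frac{\max_if_i^u(x)}{\|x\|}.
\]
Each of $\alpha,\beta$ is either a finite $1$-Lipschitz function or an infinite
constant.

\begin{lemma}\label{lem:dom}
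Let $\beta(u)>0$. Then there is $A\ge1$ such that, for all $v$ near $u$ and all
$a\in\R^m$,
\begin{equation}\label{Abound}
\|(x,a+vx)\|\le A(1+\|a\|)\quad\forall x\in L_v(a).
\end{equation}
Moreover, for such $v$, every nonempty set $L_v(a)$ meets $\Sol(v)$.
\end{lemma}
\begin{proof}
Choose $\gamma,R>0$ with $\max_if_i^u(x)\ge2\gamma\|x\|$ on $X\setminus\B_R$. If
$\|v-u\|\le\gamma$ and $x\in L_v(a)$, then $\|x\|\le R+\|a\|/\gamma$, which gives
\eqref{Abound}. Thus $L_v(a)$ is compact. Any minimizer of $\sum_if_i^v$ on this
set is a Pareto solution.
\end{proof}

\section{The weak sharp minima at infinity for a fixed problem}\label{s3}

Let $Y$ be the set of all $y\in\R^m$ such that $L_0(ty)\ne\emptyset$ for all
sufficiently large $t$. It contains every $y>0$.

\begin{theorem}[The weak sharp minima at infinity without coercivity]
\label{thm:fixed}
Suppose that
\begin{equation}\label{inter}
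X^\infty\cap\bigcap_{i\in I}\mathcal K(f_i)=\{0\},
\end{equation}
and that for any two distinct $d,d'\in X^\infty$ there is $y\in Y$ with
\begin{equation}\label{nondeg}
y_i<\max\{f_i^\infty(d),f_i^\infty(d')\}\quad\forall i\in I.
\end{equation}
Then:
\begin{enumerate}[$(a)$]
\item For every $x\in X$ there is $z\in\Sol(0)$ with $f(z)\le f(x)$.
\item For every $\eps>0$ there are $c,R>0$ such that
\[
\dist\big(f(x),f(\Sol^w(0))\big)\ge\psi_0(x)\ge c\,\Delta_0(x)
\]
for all $x\in X\setminus\B_R$ with $\Delta_0(x)\ge\eps\|x\|$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(a)$: If $\beta(0)\le0$, there are $x_k\in X$ with $\|x_k\|\to\infty$,
$x_k/\|x_k\|\to d$ and $\limsup_kf_i(x_k)/\|x_k\|\le0$ for all $i$. The unit
vector $d$ violates \eqref{inter}. So $\beta(0)>0$, and Lemma \ref{lem:dom}
applies.

$(b)$: The first inequality is in Lemma \ref{lem:merit}. Suppose that the second
fails for some $\eps$. Since $\Delta_0(x)\le2\|x\|$ for large $\|x\|$, there are
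$x_k\in X$ with
\[
\|x_k\|\to\infty,\qquad\Delta_0(x_k)\ge\eps\|x_k\|,\qquad
\psi_0(x_k)/\|x_k\|\to0.
\]
Take $z_k\in\Sol(0)$ with $f(z_k)\le f(x_k)$, and put
$t_k:=\max\{\|x_k\|,\|z_k\|\}$. Along a subsequence, $x_k/t_k\to d\in X^\infty$
and $z_k/t_k\to d'\in X^\infty$. From
\[
t_k\le\|x_k\|+\|x_k-z_k\|\le(1+1/\eps)\|x_k-z_k\|
\]
we get $d\neq d'$. Let $y\in Y$ satisfy \eqref{nondeg}. As $f(z_k)\le f(x_k)$,
\[
\liminf_{k\to\infty}\frac{f_i(x_k)}{t_k}\ge
\max\{f_i^\infty(d),f_i^\infty(d')\}>y_i\quad\forall i\in I.
\]
For large $k$ the set $L_0(t_ky)$ is nonempty, so
$\psi_0(x_k)\ge\min_i(f_i(x_k)-t_ky_i)$. Hence $\liminf_k\psi_0(x_k)/t_k>0$. This
is a contradiction, because $t_k\ge\|x_k\|$.
\end{proof}

\begin{remark}
Condition \eqref{union} implies \eqref{inter}. It also implies \eqref{nondeg}:
one of $d,d'$ is nonzero, so a small positive multiple of $e$ serves as $y$. If
$\Sol(0)$ is bounded, then $\Delta_0(x)\ge\|x\|/2$ for large $\|x\|$. Thus
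Theorem \ref{thm:fixed} contains the estimate \eqref{wsm} of \cite{NKT}. The
next example shows that the extension is strict.
\end{remark}

\begin{example}\label{ex1}
Let $X=\R^2$ and
\[
f_1(x)=\|x\|+g_1(x),\qquad f_2(x)=\|x\|-2x_1+g_2(x),
\]
where $g_1,g_2$ are arbitrary continuous functions that are $o(\|x\|)$ at
infinity. Then $f_1^\infty(d)=\|d\|$ and $f_2^\infty(d)=\|d\|-2d_1$. So
\eqref{inter} holds and \eqref{union} fails. The Pareto set is unbounded, by
Lemma \ref{lem:dom} and because $f_2$ is unbounded below.

Let $d\ne d'$, and let $a_i$ denote the right side of \eqref{nondeg}. Then
$a_1>0$. If $a_1+a_2\le0$, then $\|d\|\le a_1\le-a_2\le2d_1-\|d\|$. This forces
$d=(a_1,0)$, and likewise $d'=(a_1,0)$, which is impossible. Hence $(s,-s)<a$
for some $s\ge0$. The points $(ts,0)$ show that every $y>(s,-s)$ lies in $Y$. So
\eqref{nondeg} holds.

If $g_1=g_2=0$, then $\Sol^w(0)=\Sol(0)=\R_+\times\{0\}$. For $x_1>0$ we obtain
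\[
\dist\big(f(x),f(\Sol^w(0))\big)\le2(\|x\|-x_1)\le2\Delta_0(x)^2/\|x\|.
\]
Therefore the restriction $\Delta_0(x)\ge\eps\|x\|$ cannot be omitted.
\end{example}

We next identify the parameters for which solutions exist.

\begin{proposition}\label{prop:D}
One has $\operatorname{int}\mathcal D=\{u:\beta(u)>0\}$, and
$\mathcal D\setminus\operatorname{int}\mathcal D$ has measure zero.
\end{proposition}
\begin{proof}
If $\bar x\in\Sol^w(u)$, then $\max_if_i^u\ge\min_if_i^u(\bar x)$ on $X$. With
Lemma \ref{lem:dom}, this gives
$\{\beta>0\}\subset\mathcal D\subset\{\beta\ge0\}$. Let $\beta(u)=0$. Take a
sequence $x_k$ realizing this lower limit, with $x_k/\|x_k\|\to d$. Then
\begin{equation}\label{tilt}
\beta(u+v)\le-\min_i\langle v_i,d\rangle<0\quad
\text{whenever }\langle v_i,d\rangle>0\text{ for all }i.
\end{equation}
These $v$ form a nonempty open cone. So $u$ is neither an interior point of
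$\mathcal D$ nor a density point of the closed set $\{\beta=0\}$. By the Lebesgue
density theorem, this set has measure zero.
\end{proof}

\begin{theorem}[The exact condition in the bounded case]\label{thm:bounded}
The following are equivalent:
\begin{enumerate}[$(a)$]
\item $\alpha(0)>0$.
\item $\Sol^w(0)$ is nonempty and bounded, and
$\psi_0\ge c\,\dist(\cdot,\Sol^w(0))$ on $X\setminus\B_R$ for some $c,R>0$.
\item $\Sol^w(u)$ is nonempty and bounded for all $u$ near $0$.
\end{enumerate}
In this case each $\langle\lambda,f(\cdot)\rangle$, $\lambda\in\Lambda$, is
coercive on $X$, the set $\Sol^w(0)$ is compact, $\theta_0-\psi_0$ is bounded,
and
\begin{equation}\label{modulus}
\liminf_{x\in X,\ \|x\|\to\infty}\frac{\psi_0(x)}{\dist(x,\Sol^w(0))}=\alpha(0).
\end{equation}
\end{theorem}
\begin{proof}
Assume $(a)$. Then $\min_if_i$ is coercive on $X$, and hence so is each weighted
sum. In particular, $\Sol^w(0)\neq\emptyset$ and $b:=\inf_X\min_if_i$ is finite.
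Fix $x_0\in X$. Taking $z=x_0$ in $\psi_0$ and the vertices of $\Lambda$ in
$\theta_0$, we find
\[
\min_if_i(x)-\max_if_i(x_0)\le\psi_0(x)\le\theta_0(x)\le\min_if_i(x)-b.
\]
So the lsc function $\psi_0$ is coercive, and $\Sol^w(0)=\{\psi_0\le0\}$ is
compact. Since $\dist(x,\Sol^w(0))/\|x\|\to1$, we get \eqref{modulus} and $(b)$.
The same argument applies to $f^u$ for $\|u\|<\alpha(0)$, which gives $(c)$.

$(b)\Rightarrow(a)$: The function $\psi_0$ is finite by Lemma \ref{lem:merit},
and $\{\psi_0\le1\}$ is bounded. Hence $\min_if_i\ge b'$ on this set for some
$b'\in\R$. Given $x\in X$, choose $z\in X$ with $f(z)\le f(x)-(\psi_0(x)-1)e$.
Then $\psi_0(z)\le\psi_0(x)-(\psi_0(x)-1)=1$. It follows that
$\min_if_i(x)\ge\psi_0(x)-1+b'$, so $\alpha(0)\ge c$.

$(c)\Rightarrow(a)$: Let $u$ be near $0$. By Proposition \ref{prop:D} and Lemma
\ref{lem:dom}, $f^u(X)\subset f^u(\Sol(u))+\R^m_+$. As $\Sol(u)$ is bounded,
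$f^u$ is bounded below on $X$, and $\alpha(u)\ge0$. The argument for \eqref{tilt}
applies to $\alpha$ as well, and it excludes $\alpha(0)=0$.
\end{proof}

\begin{remark}
Condition \eqref{union} implies $\alpha(0)>0$, by the argument used for Theorem
\ref{thm:fixed}$(a)$. The converse fails: for $X=\R\times\{0\}$ and
$f_i(x)=|x_1|-x_2^2$, one has $\alpha(0)=1$ and $f_i^\infty(1,0)=-\infty$.
\end{remark}

\section{The weak sharp minima under almost every linear perturbation}\label{s4}

We now assume only that $X$ is closed and unbounded and that each $f_i$ is lsc.
Put
\[
\rho(x):=2+\|x\|+\|f(x)\|.
\]
If $f$ has \emph{linear growth}, that is, $\|f(x)\|\le C(1+\|x\|)$ on $X$, then
$\rho(x)$ is comparable to $\|x\|$ at infinity.

\begin{theorem}[The generic weak sharp minima]\label{thm:main}
There is a set $\mathcal N\subset\R^{m\times n}$ of measure zero with the
following property. If $u\in\mathcal D\setminus\mathcal N$, then $\beta(u)>0$,
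$\Sol(u)\ne\emptyset$, and for every $\eta>0$ there is $c>0$ such that:
\begin{enumerate}[$(a)$]
\item For every $\eps\in(0,1)$ there is $R>0$ with
\begin{equation}\label{main-a}
\theta_u(x)\ge c\,\eps^{m-1+\eta}\,\Delta_u(x)\quad
\text{for all }x\in X\setminus\B_R\text{ with }\Delta_u(x)\ge\eps\rho(x).
\end{equation}
\item If $L_u(a)\ne\emptyset$ and $r\ge2+\|a\|$, then
\begin{equation}\label{main-b}
\Theta_u(a)\ge c\,\frac{(\diam L_u(a))^{m+1+\eta}}{r^{m+\eta}(\log r)^{1+\eta}}.
\end{equation}
\item For all $x\in X$,
\begin{equation}\label{main-c}
\theta_u(x)\ge c\,
\frac{\Delta_u(x)^{m+1+\eta}}{\rho(x)^{m+\eta}(\log\rho(x))^{1+\eta}}.
\end{equation}
\end{enumerate}
\end{theorem}

By Lemma \ref{lem:merit}, the bounds \eqref{main-a} and \eqref{main-c} also hold
for $\dist(f^u(x),f^u(\Sol^s(u)))$. The proof rests on two lemmas. The first is a
version of the covering argument of \cite{ELR}. For a compact convex set $K$ and
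$z\in K$, let
\[
D(z):=\{w: z+w\in K,\ z-w\in K\}.
\]
This set is compact, convex and symmetric, and $z+D(z)$ is the Macbeath region of
$z$.

\begin{lemma}\label{lem:mac}
Let $K\subset\B_R\subset\R^{1+m}$ be compact and convex. For $z\in K$ put
$g(z):=\max\{s\ge0:z-s(0,e)\in K\}$. Let $Z\subset\operatorname{int}K$ and
suppose that $g\le\tau$ on $Z$. Then there is a finite or countable family of
points $z_j\in Z$ such that each $D(z)$, $z\in Z$, is contained in some
$3D(z_j)$, and
\[
\sum_j|D(z_j)|\le C\tau,
\]
where $C$ depends only on $m$ and $R$.
\end{lemma}
\begin{proof}
Let $p=z+w/2$ with $w\in D(z)$. Then $p=\frac12z+\frac12(z+w)$ and
$z=\frac23p+\frac13(z-w)$. Since $K$ is convex and $g$ is concave and
nonnegative, these identities give
\begin{equation}\label{mac}
\tfrac12D(z)\subset D(p)\subset\tfrac32D(z),\qquad g(p)\le\tfrac32g(z).
\end{equation}
Choose a maximal family of pairwise disjoint sets $z_j+\frac12D(z_j)$ with
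$z_j\in Z$. These sets have interior points, so the family is at most countable.
For $z\in Z$, the set $z+\frac12D(z)$ has a point $p$ in common with some member.
By \eqref{mac}, $D(z)\subset2D(p)\subset3D(z_j)$.

Again by \eqref{mac}, all members lie in $\{p\in K:g(p)\le3\tau/2\}$. This set
meets each line parallel to $(0,e)$ in a segment of length at most
$3\tau\sqrt m/2$. Fubini's theorem gives the volume estimate.
\end{proof}

Let $\Gamma$ be a compact subset of the closed unit ball of $\R^n\times\R^m$, and
let $M\ge1$ and $\eps,\delta\in(0,1]$. We call
$(x,x',a,\lambda)\in\R^n\times\R^n\times\R^m\times\Lambda$ a \emph{witness} for
$u$ if
\begin{gather*}
(x,a+ux)\in\Gamma,\qquad(x',a+ux')\in\Gamma,\qquad\|x-x'\|\ge\eps,\\
\langle\lambda,a\rangle\le\langle\lambda,y''-ux''\rangle+\delta\quad
\forall(x'',y'')\in\Gamma.
\end{gather*}
Let $\mathcal B_M(\Gamma,\eps,\delta)$ be the set of all $u$ with $\|u\|\le M$
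that have a witness. Let $\mathcal B^*_M(\Gamma,\eps,\delta)$ be the subset for
which some witness also satisfies
\begin{equation}\label{star}
\|(x,a+ux)\|\le\tfrac12,\qquad\|(x',a+ux')\|\le\tfrac12,\qquad\|a\|\ge1/M.
\end{equation}
Both sets are compact.

\begin{lemma}\label{lem:key}
There is a constant $C$, depending only on $m,n,M$, such that:
\begin{enumerate}[$(a)$]
\item $|\mathcal B_M(\Gamma,\eps,\delta)|\le C\delta\eps^{-m-1}$.
\item If $\Gamma$ is the intersection of a closed cone with the closed unit ball,
then $|\mathcal B^*_M(\Gamma,\eps,\delta)|\le C\delta\eps^{-m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
All constants below depend only on $m,n,M$.

$(a)$: Put $\sigma:=\eps/(2\sqrt n)$. Every witness has $|x_l-x'_l|\ge2\sigma$
for some $l\in\{1,\ldots,n\}$. Fix $l$, and fix the columns $u^k$, $k\ne l$, of
$u$. Let $V\subset[-M,M]^m$ be the set of values $v$ of the $l$th column for
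which $\|u\|\le M$ and $u$ has a witness with $|x_l-x_l'|\ge2\sigma$. By Fubini's
theorem it suffices to estimate $|V|$. Define
\[
P(x,y):=\Big(x_l,\ y-\sum_{k\ne l}x_ku^k\Big),\qquad
K:=\conv P(\Gamma)+\big(\{0\}\times[0,2]^m\big).
\]
The set $K\subset\R^{1+m}$ does not depend on $v$, and it lies in a ball of
constant radius.

For $v\in V$ choose such a witness. Then $P(\Gamma)$ contains $(x_l,a+x_lv)$ and
$(x_l',a+x_l'v)$. Let $z(v)$ be their midpoint plus $(0,\delta e)$. Since
$|x_l-x_l'|\ge2\sigma$ and $0<\delta<2$, we have
\begin{equation}\label{seg}
z(v)\in\operatorname{int}K,\qquad\sigma(1,v)\in D(z(v)).
\end{equation}
The linear function $\ell(t,w):=\langle\lambda,w-tv\rangle$ satisfies
$\ell(P(x'',y''))=\langle\lambda,y''-ux''\rangle$. Hence
$\ell\ge\langle\lambda,a\rangle-\delta$ on $K$. Also
$\ell(z(v))=\langle\lambda,a\rangle+\delta$ and $\ell(0,e)=1$. It follows that
$g(z(v))\le2\delta$.

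Apply Lemma \ref{lem:mac} to $Z:=\{z(v):v\in V\}$ with $\tau=2\delta$. By
\eqref{seg}, $V$ is covered by the compact sets
\[
V_j:=\{v\in[-M,M]^m:\sigma(1,v)\in3D(z_j)\}.
\]
The pyramid $Q_j:=\{t(1,v):0\le t\le\sigma,\ v\in V_j\}$ lies in $3D(z_j)$ and
has volume $\sigma^{m+1}|V_j|/(m+1)$. Therefore
\begin{equation}\label{pyr}
|V|\le\frac{m+1}{\sigma^{m+1}}\sum_j|Q_j|.
\end{equation}
Since $\sum_j|Q_j|\le3^{m+1}\sum_j|D(z_j)|\le C\delta$, this proves $(a)$.

$(b)$: We may assume that $\delta\sqrt m\le1/(2M)$, since otherwise
$\delta\eps^{-m}$ is bounded below by a positive constant. Repeat the
construction, using only witnesses that satisfy \eqref{star}. The cone assumption
gives $0\in K$ and $2z(v)\in K$, that is, $z(v)\in D(z(v))$. Writing
$z(v)=(t,w)$, we have $a=w-tv-\delta e$, so
\[
1/M\le\|a\|\le(1+M\sqrt m)\|z(v)\|+1/(2M).
\]
Thus $z_j\in D(z_j)$ and $\|z_j\|\ge c_0$ for every $j$, where $c_0>0$ is a
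constant.

By convexity, $3D(z_j)$ contains $\frac12Q_j+sz_j$ for all $s\in[0,1]$. Moreover,
$\diam Q_j\le C_0\eps$ for a constant $C_0$. Letting $s$ run through the
multiples of $C_0\eps/c_0$ in $[0,1]$, we obtain at least $c_0/(C_0\eps)$
disjoint translates of $\frac12Q_j$ inside $3D(z_j)$. Hence
$|Q_j|\le C\eps|D(z_j)|$, and \eqref{pyr} gives $|V|\le C\delta\eps^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Gamma_k$, $k\ge1$, and $\Gamma_\infty$ be the intersections of the closed
unit ball with $2^{-k}E$ and $E^\infty$, respectively. For integers $M\ge1$ and
rational numbers $\eta>0$ and $s\in(0,1]$, put
\[
W(M,\eta,s):=\bigcup_{l\ge0}
\mathcal B_M^*\big(\Gamma_\infty,2^{-l},s2^{-l(m+\eta)}\big)\ \cup
\bigcup_{k\ge1,\,l\ge0}
\mathcal B_M\big(\Gamma_k,2^{-l},s2^{-l(m+1+\eta)}k^{-1-\eta}\big).
\]
By Lemma \ref{lem:key},
\[
|W(M,\eta,s)|\le Cs\Big(1+\sum_{k\ge1}k^{-1-\eta}\Big)\sum_{l\ge0}2^{-l\eta}.
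\]
This and Proposition \ref{prop:D} show that
\[
\mathcal N:=(\mathcal D\setminus\operatorname{int}\mathcal D)\cup
\bigcup_{M,\eta}\bigcap_sW(M,\eta,s)
\]
has measure zero.

Let $u\in\mathcal D\setminus\mathcal N$. Then $\beta(u)>0$, so Lemma
\ref{lem:dom} provides $A$ and shows that $\Sol(u)\neq\emptyset$. It suffices to
prove $(a)$ and $(b)$ for rational $\eta$. Indeed, since $\eps<1$, $r\ge2$ and
$\diam L_u(a)\le2Ar$, they then follow for all larger $\eta$. Fix a rational
$\eta>0$, an integer $M\ge\max\{\|u\|,2A\}$, and $s$ with $u\notin W(M,\eta,s)$.

$(a)$: Choose $C_1$ with $2A(1+\|f^u(x)\|)\le C_1\rho(x)$ on $X$, and put
$c:=s\,2^{-m-\eta}C_1^{-(m-1+\eta)}$. Suppose that, for some $\eps$, there are
$x_k\in X$ with
\[
\|x_k\|\to\infty,\qquad\Delta_u(x_k)\ge\eps\rho(x_k),\qquad
\theta_u(x_k)<c\,\eps^{m-1+\eta}\Delta_u(x_k).
\]
Put $a_k:=f^u(x_k)$ and $t_k:=2A(1+\|a_k\|)$. By Lemma \ref{lem:dom},
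$\|a_k\|\to\infty$ and there are $x_k'\in L_u(a_k)\cap\Sol(u)$. By the definition
of $\theta_u$, there are $\lambda_k\in\Lambda$ such that
\begin{equation}\label{lamk}
\langle\lambda_k,a_k\rangle\le\langle\lambda_k,y''-ux''\rangle
+c\,\eps^{m-1+\eta}\|x_k-x_k'\|\quad\forall(x'',y'')\in E.
\end{equation}
In view of \eqref{Abound}, we may assume that
$(x_k,x'_k,a_k)/t_k\to(x,x',a)$ and $\lambda_k\to\lambda$. The points $(x,a+ux)$
and $(x',a+ux')$ belong to $E^\infty$ and have norm at most $1/2$. Also
$\|a\|=1/(2A)$, so \eqref{star} holds. The number $\sigma:=\|x-x'\|$ lies in
$[\eps/C_1,1]$. Choose $l\ge0$ with $2^{-l}\le\sigma<2^{1-l}$.

By \eqref{lamk}, the linear function
$(x'',y'')\mapsto\langle\lambda_k,y''-ux''\rangle$ is bounded below on $E$. It is
therefore nonnegative on $E^\infty$, and the same holds for the limit $\lambda$.
Now fix a point of $E$ in \eqref{lamk}, divide by $t_k$ and let $k\to\infty$. We
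obtain
\[
\langle\lambda,a\rangle\le c\,\eps^{m-1+\eta}\sigma\le
s(\sigma/2)^{m+\eta}\le s2^{-l(m+\eta)}.
\]
So $(x,x',a,\lambda)$ is a witness, and
$u\in\mathcal B_M^*(\Gamma_\infty,2^{-l},s2^{-l(m+\eta)})$. This contradicts the
choice of $s$.

$(b)$: Since $L_u(a)\ne\emptyset$, we have $\Theta_u(a)\ge0$. Let $x\ne x'$ be
points of $L_u(a)$. Choose $k\ge1$ with $2^{k-1}<2Ar\le2^k$. By \eqref{Abound},
the points $2^{-k}(x,a+ux)$ and $2^{-k}(x',a+ux')$ lie in $\Gamma_k$, and
$\sigma:=2^{-k}\|x-x'\|\le1$. Choose $l\ge0$ with $2^{-l}\le\sigma<2^{1-l}$, and
put $\delta:=s2^{-l(m+1+\eta)}k^{-1-\eta}$.

If $\Theta_u(a)<2^k\delta$, then $(2^{-k}x,2^{-k}x',2^{-k}a,\lambda)$ is a
witness for some $\lambda\in\Lambda$. Hence
$u\in\mathcal B_M(\Gamma_k,2^{-l},\delta)$, which is excluded. Thus
\[
\Theta_u(a)\ge2^k\delta\ge\frac{s}{2^{m+1+\eta}}\cdot
\frac{\|x-x'\|^{m+1+\eta}}{2^{k(m+\eta)}k^{1+\eta}}.
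\]
As $2^k<4Ar$ and $r\ge2$, this yields \eqref{main-b} after decreasing $c$.

$(c)$: Apply $(b)$ with $a=f^u(x)$ and $r=(1+\sqrt m\|u\|)\rho(x)$. By Lemma
\ref{lem:dom}, $\Delta_u(x)\le\diam L_u(a)$. Decreasing $c$ once more, we obtain
\eqref{main-c}.
\end{proof}

For nonconvex data, $\theta_u$ in \eqref{main-a} cannot be replaced by the left
side of \eqref{wsm}, and $\rho(x)$ cannot be replaced by $\|x\|$. Each of these
changes can fail on a whole open set of parameters.

\begin{example}\label{ex2}
Let $n=1$, $m=2$, $t_k=10^k$ and $X=\{t_k,2t_k:k\ge1\}$. Let $(v_k)$ be dense in
$U:=(-\frac1{10},\frac1{10})^2$. For vectors $p_k\in\R^2$ chosen below, let $f$
be continuous with $f(t_k)=p_k$ and $f(2t_k)=p_k+t_kv_k$.

Fix any $u\in U$, and let $k$ run through a subsequence with $v_k>u$ and
$v_k\to u$. Then
\[
0<f^u(2t_k)-f^u(t_k)=t_k(v_k-u)=o(t_k),\qquad\Delta_u(2t_k)\ge t_k.
\]
For every $j$, each component of $f^u(t_j)$ and $f^u(2t_j)$ differs from that of
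$p_j$ by at most $0.3\,t_j$.

(i) Let $p_k=(t_k,-t_k)$, so that $f$ has linear growth. Compared with $t_k$,
points of index $j>k$ have a larger first objective, and points of index $j<k$
have a larger second objective. Hence $t_k\in\Sol(u)$ and
$\dist(f^u(2t_k),f^u(\Sol^w(u)))=o(t_k)$, although $\rho(2t_k)=O(t_k)$.

(ii) Let $p_k=(t_k^4,-t_k^2)$ and $w_k=(1,2t_k^2)$. For $j\neq k$ put
$T:=\max\{t_j,t_k\}\ge100$. Then
$\langle w_k,p_j-p_k\rangle=(t_j^2-t_k^2)^2\ge T^4/2$, while the deviations from
$p_j$ and $p_k$ contribute at most $2T^3$. So $t_k$ minimizes
$\langle w_k,f^u(\cdot)\rangle$ on $X$. Hence $\theta_u(2t_k)=o(t_k)$, although
$\Delta_u(x)\ge\|x\|/2$ at $x=2t_k$.
\end{example}

\section{The convex case}\label{s5}

For convex problems $\theta_u=\psi_u$. Lemma \ref{lem:merit} and Theorem
\ref{thm:main} therefore give estimates with the same residual as \eqref{wsm}.

\begin{corollary}
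Let the problem be convex and $u\in\mathcal D\setminus\mathcal N$. Then
\eqref{main-a} and \eqref{main-c} hold with $\dist(f^u(x),f^u(\Sol^w(u)))$ in
place of $\theta_u(x)$. Suppose also that $f$ has linear growth, and let
$\eta>0$. Then there is $c>0$ such that, for each $\eps\in(0,1)$,
\[
\dist\big(f^u(x),f^u(\Sol^w(u))\big)\ge c\,\eps^{m-1+\eta}\dist(x,\Sol^w(u))
\]
for all $x\in X$ of sufficiently large norm with
$\dist(x,\Sol^w(u))\ge\eps\|x\|$.
\end{corollary}

In \cite[Theorem 4.2]{NKT}, lower semicontinuity of the solution map is derived
from \eqref{union} and uniqueness of the solution. For convex problems and almost
every parameter, neither assumption is needed.

\begin{proposition}[The H\"older stability]
Let the problem be convex, $u\in\mathcal D\setminus\mathcal N$, $0<\mu<1/m$ and
$R>0$. There is $C>0$ such that, for all $v$ near $u$:
\begin{enumerate}[$(a)$]
\item $\dist(x,\Sol(v))\le C\|v-u\|^\mu$ for all $x\in\Sol^w(u)$ with
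$\rho(x)\le R$;
\item $\dist(x,\Sol(u))\le C\|v-u\|^\mu$ for all $x\in\Sol^w(v)$ with
$\rho(x)\le R$.
\end{enumerate}
In particular, $\Sol^w(\cdot)$ is lower semicontinuous at $u$. Without convexity,
$(a)$ remains true for $x\in\Sol^s(u)$.
\end{proposition}
\begin{proof}
Write $\mu=1/(m+\eta)$ and $\tau:=\|v-u\|$.

$(a)$: Let $x\in\Sol^s(u)$, so that $\theta_u(x)=0$. Lemma \ref{lem:dom} gives
$z\in\Sol(v)$ with $f^v(z)\le f^v(x)$, and $\|z\|$ is bounded uniformly in $x$
and $v$. Put $a:=f^u(x)+\tau\|z-x\|e$. Then $\|a\|$ is uniformly bounded,
$x,z\in L_u(a)$, and $\Theta_u(a)=\tau\|z-x\|$. By \eqref{main-b},
$\|z-x\|^{m+\eta}\le C'\tau$.

$(b)$: Let $L:=L_u(f^u(x))$. The supremum defining $\psi_u(x)$ may be restricted
to $z\in L$. For each such $z$ there is $i$ with $f_i^v(z)\ge f_i^v(x)$, and then
$f_i^u(x)-f_i^u(z)\le\tau\|x-z\|$. Hence $\theta_u(x)=\psi_u(x)\le\tau\diam L$.
By \eqref{main-b}, $(\diam L)^{m+\eta}\le C'\tau$. Finally, $L$ contains $x$ and
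meets $\Sol(u)$.
\end{proof}

We finish by showing that the exponents in Theorem \ref{thm:main} cannot be
lowered.

\begin{theorem}[The optimality of the exponents]
In each of the following cases there are a convex problem with $n=m$ and a
nonempty open set $U\subset\mathcal D$ such that the stated property holds for
almost every $u\in U$.
\begin{enumerate}[$(a)$]
\item For $m\ge2$: $f$ has linear growth, and Theorem \ref{thm:main}$(a)$ is
false if $m-1+\eta$ is replaced by any $\mu\in[0,m-1)$.
\item For $m\ge1$: there are no $c>0$ and $\mu\in[0,m)$ with
$\theta_u\ge c\,\Delta_u^{1+\mu}$ on $X\cap\B_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $k:=m-1$ in case $(a)$ and $k:=m$ in case $(b)$. We take $f_1=\dots=f_m$. The
weighted sums of $f^u$ are then the functions $f_1-\langle v,\cdot\rangle$ with
$v\in T_u:=\conv\{u_1,\ldots,u_m\}$.

Suppose first that $k=1$. For $(b)$, take $X=\R$, $f_1(x)=x^2$ and $U=(-1,1)$;
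then $\theta_u=\Delta_u^2$. For $(a)$, take $X=\R^2$, $f_1(x)=\|x\|$ and
$U=\{u:\|u_1\|<1<\|u_2\|\}$. The segment $T_u$ contains exactly one unit vector
$v$, and $\Sol^w(u)=\R_+v$. If $x$ makes an acute angle with $v$ whose sine is
$\sigma$, then $\Delta_u(x)\ge\sigma\|x\|$ and
$\theta_u(x)\le\|x\|-\langle v,x\rangle\le\sigma^2\|x\|$. Taking $\eps$
proportional to $\sigma$ and letting $\sigma\to0$ proves $(a)$. From now on,
$k\ge2$.

\medskip
{\bf Step 1.} \emph{A convex function with many affine pieces.}
Choose pairwise disjoint open balls $B(s_j,r_j)\subset\B_{1/8}\subset\R^{k-1}$,
$j\ge1$, such that
\begin{equation}\label{div}
\sum_jr_j^\kappa=\infty\quad\text{for every }\kappa\in(0,k-1).
\end{equation}
To obtain them, take a sequence of disjoint cubes and subdivide the $\nu$th so
finely that the balls inscribed in its subcubes satisfy
$\sum r^{k-1-1/\nu}\ge1$. Note that $r_j\to0$.

Given numbers $\xi_j\in[0,2r_j]$, let $\mathcal F$ be the family of pairwise
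disjoint open balls in $\R^k$ with radii $r_j$ and centers $(s_j,\xi_j+2lr_j)$,
where $j\ge1$ and $l\in\mathbb Z$. Define
\[
\ell_{p,r}(w):=\tfrac12\big(\|w\|^2+r^2-\|w-p\|^2\big),\qquad
h(w):=\max\Big\{\tfrac12\|w\|^2,\ \sup_{B(p,r)\in\mathcal F}\ell_{p,r}(w)\Big\}.
\]
Each $\ell_{p,r}$ is affine with gradient $p$. The function $h$ is finite and
convex, and it equals $\ell_{p,r}$ on $B(p,r)\in\mathcal F$.

Let $B(p,r)\in\mathcal F$ and $\|p-q\|\le\tau\le r$. Then
$\phi:=\ell_{q,r}-r\tau$ satisfies
\begin{equation}\label{minorant}
\phi\le h,\qquad h(p)-\phi(p)\le2r\tau.
\end{equation}
Indeed, with $b:=\min\{r,\|w-p\|\}$ we have $\|w-q\|\ge\max\{b-\tau,0\}$, so
\[
h(w)-\ell_{q,r}(w)\ge\tfrac12(\|w-q\|^2-b^2)\ge-b\tau\ge-r\tau.
\]
Moreover, $h(p)-\phi(p)=\frac12\|p-q\|^2+r\tau$.

\medskip
{\bf Step 2.} \emph{The problems and the set $U$.}
In case $(b)$, let $X=\R^k$ and $f_1=h$. In case $(a)$, let
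\[
X=\{(w,t)\in\R^k\times\R:\|w\|\le t\},\qquad f_1(w,t)=t\,h(w/t),\qquad f_1(0)=0.
\]
This function is convex, continuous and of linear growth on $X$. Extend it
continuously to $\R^m$.

For $v\in\R^m$, let $\hat v$ be $v$ with its $k$th coordinate deleted. Take an
$(m-1)$-simplex in the hyperplane $\{v_k=0\}$ that contains all points of this
hyperplane of norm at most $2$. Let $U$ be a small neighborhood of the matrix of
its vertices. For $u\in U$, the set $T_u$ contains a graph
\[
\{v:\|\hat v\|\le1,\ v_k=\chi_u(\hat v)\},
\]
where $\chi_u$ is affine, depends continuously on $u$, and satisfies
$|\chi_u|\le1/4$ on the unit ball.

We have $U\subset\mathcal D$. In case $(b)$ this follows from
$h\ge\frac12\|\cdot\|^2$. In case $(a)$, the origin minimizes
$f_1-\langle v,\cdot\rangle$ on $X$ for the point $v$ of the graph with
$\hat v=(0,\ldots,0,-1)$.

\medskip
{\bf Step 3.} \emph{The choice of $(\xi_j)$.}
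Fix $u\in U$ and a rational $\kappa\in(0,k-1)$, and put $\tau_j:=r_j^{1+\kappa}$.
There is $\zeta_j\in[-\frac14,\frac14]$ such that $q_j:=(s_j,\zeta_j)$ and
$\phi_j:=\ell_{q_j,r_j}-r_j\tau_j$ satisfy
\begin{equation}\label{inT}
(q_j,\phi_j(0))\in T_u\ \text{ in case }(a),\qquad
q_j\in T_u\ \text{ in case }(b).
\end{equation}
In case $(b)$, take $\zeta_j=\chi_u(s_j)$. In case $(a)$, take the smallest
solution in $[-\frac14,\frac14]$ of
\[
\zeta=\chi_u\big(s_j,\tfrac12(r_j^2-\|s_j\|^2-\zeta^2)-r_j\tau_j\big),
\]
which exists by the intermediate value theorem. In both cases $\zeta_j$ is a
Borel function of $u$ and does not depend on $(\xi_j)$.

Let the $\xi_j$ be independent and uniformly distributed. The event that one of
the centers $(s_j,\xi_j+2lr_j)$ lies within distance $\tau_j$ of $q_j$ has
probability $\tau_j/r_j=r_j^\kappa$. By \eqref{div} and the second
Borel--Cantelli lemma, infinitely many of these events occur almost surely. By
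Fubini's theorem, we can fix $(\xi_j)$ so that this happens for almost every
$u\in U$ and all rational $\kappa\in(0,k-1)$. When the $j$th event occurs, denote
the center by $p_j$. Note that $\|p_j\|\le1/2$.

\medskip
{\bf Step 4.} \emph{The estimates.}
In case $(b)$, $f_1$ is affine on each ball of $\mathcal F$. In case $(a)$, it is
linear on the open cone generated by $B\times\{1\}$, for each $B\in\mathcal F$
contained in $\B_1$. For almost every $u$, the set $T_u$ contains none of the
countably many corresponding gradients. As $\Sol^w(u)=\Sol^s(u)$, these open sets
then contain no weak Pareto solution. Given $\mu\in[0,k)$, choose $\kappa$ with
$1+\kappa>\mu$.

In case $(b)$, we have $\Delta_u(p_j)\ge r_j$. By \eqref{minorant} and
\eqref{inT}, $\theta_u(p_j)\le2r_j\tau_j$. Thus
\[
\theta_u(p_j)/\Delta_u(p_j)^{1+\mu}\le2r_j^{1+\kappa-\mu}\to0.
\]

In case $(a)$, let $x=t(p_j,1)$ with $t\ge1$. The cone generated by
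$B(p_j,r_j)\times\{1\}$ contains the open ball of radius $tr_j/3$ about $x$, so
$\Delta_u(x)\ge tr_j/3$. By \eqref{minorant} and \eqref{inT},
$\theta_u(x)\le2tr_j\tau_j$. Also $\rho(x)\le Ct$, with $C\ge1$ independent of
$j$ and $t$. For $\eps_j:=r_j/(3C)$ and all $t\ge1$, we conclude that
\[
\Delta_u(x)\ge\eps_j\rho(x),\qquad
\theta_u(x)\le6(3C\eps_j)^{1+\kappa}\Delta_u(x).
\]
Since $\eps_j\to0$ and $1+\kappa>\mu$, no modulus of the form $c\,\eps^\mu$ is
possible.
\end{proof}

\section{Conclusions}\label{s6}

Weak sharp minima at infinity do not require coercive objectives or a bounded
solution set, provided that one keeps a positive relative distance from the
Pareto set. For a fixed problem, conditions \eqref{inter} and \eqref{nondeg}
suffice, and they are strictly weaker than \eqref{union}. For arbitrary lsc data,
the scalarization gap satisfies an estimate at infinity and a global estimate
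under almost every solvable linear perturbation. Their critical exponents $m-1$
and $m+1$ depend only on the number of objectives and cannot be lowered in
general. We have not determined whether the loss $\eta$, or the logarithm in
\eqref{main-c}, can be removed.

\end{document}
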